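# Context-free Recognition with One Looped Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-free languages (CFLs) are the standard test of whether a model can handle nested syntax. Jerad et al. (2026) showed that transformers recognize every CFL when given $O(\log N)$ loop iterations and $O(N^6)$ padding symbols on inputs of length $N$. We give a simpler proof of this theorem, in the same model and with the same bounds. Measuring a span by the *square* of its length reduces the depth analysis of parallel parsing to one halving argument. A single kind of attention head, which counts matching positions, then both assigns work to the padding symbols and carries it out. The resulting transformer loops one attention layer, never erases a value, and makes no use of its feedforward networks.

## 1 Introduction

Sentences and programs have nested structure, so a theory of transformers should say what it costs them to recognize a context-free language. Two resources are usually considered: *looping*, which repeats a block of layers, and *padding*, which appends blank symbols to the input. Logarithmic looping suffices for regular languages (Merrill & Sabharwal, 2025a). With polynomial padding it captures uniform $\mathrm{TC}^1$, which contains the CFLs (Merrill & Sabharwal, 2025b), but this characterization does not specify the polynomial. The main theorem of Jerad et al. (2026) does: $O(N^6)$ padding symbols suffice.

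Their proof builds on classical parallel parsing (Ruzzo, 1980; see also Brent & Goldschlager, 1984; Rytter, 1985). It defines two mutually recursive procedures, bounds their depth using centroids of parse trees, and simulates them in a three-valued logic. One could also obtain the theorem by looping the simulation of first-order formulas of Merrill & Sabharwal (2025b) on a classical parser. That route still needs the parser's depth analysis, a gadget for integer division, and a way to clear memory between iterations.

We simplify both the parsing argument and the transformer. For parsing, we use one relation and a weight under which all subproblems shrink by half at once (Lemma 3.2). For the transformer, we use one gadget, a counting head (Lemma 3.3). Table 1 lists what these replace. The only outside result used in our construction is the existence of Chomsky normal form.

| Step | Jerad et al. (2026) | This paper | Reference |
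|---|---|---|---|
| Parser | Two recursive procedures | One relation, read as implication | Lemma 3.1 |
| Depth bound | Centroids, with several cases | One halving induction | Lemma 3.2 |
| Indexing the padding | Cited division gadget | Three counting formulas | Lemma 3.4 |
| Looped block | Lookup, conjunction, disjunction, reset | One layer of counting heads | Theorem 3.5 |

*Table 1. Two proofs that $O(\log N)$ looping and $O(N^6)$ padding suffice for every CFL.*

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $w=w_1\cdots w_N\in\Sigma^*$. We write $w_{(i,j]}$ for $w_{i+1}\cdots w_j$ and $\varepsilon$ for the empty string. Throughout,
$$m=N+2,\qquad T=6\lceil\log_2 m\rceil .$$

### 2.1 Context-free Grammars

A grammar is in **Chomsky normal form** if each production has the form $A\to BC$ or $A\to\sigma$, with $A,B,C$ nonterminals and $\sigma\in\Sigma$. For every CFL $L$, some grammar of this form generates $L\setminus\{\varepsilon\}$ (Hopcroft & Ullman, 1979). We fix $L$ and such a grammar $G$, with start symbol $S$.

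### 2.2 Transformers

We work with the **averaging hard-attention transformers** (AHATs) of Jerad et al. (2026). Their width and weights do not depend on $N$, and they have no positional encodings. The input is
$$\mathrm{BOS}\;w_1\cdots w_N\;\square\cdots\square\;\mathrm{EOS},$$
where $\square$ is the padding symbol. We number positions so that BOS is at $0$.

Each position carries a vector, its **residual stream**. A **masked** head sees the strictly earlier positions, and an **unmasked** head sees all positions. A head adds to the stream the average of the values at the visible positions of highest score, or zero if it sees nothing. A **looped** transformer repeats one block of layers a number of times that depends on $N$. A linear threshold on the final stream at EOS decides acceptance. Appendix A describes normalization and precision.

The class $\mathrm{MAHAT}^d_k$ consists of the languages recognized with $O(\log^d N)$ iterations, $O(N^k)$ padding symbols, and heads of both kinds. The class $\mathrm{AHAT}^d_k$ allows masked heads only.

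**Fact 2.1** (Merrill & Sabharwal, 2025b, Prop. 1). *If $d\ge1$, then $\mathrm{MAHAT}^d_k\subseteq\mathrm{AHAT}^d_{1+\max(k,1)}$.*

As in Jerad et al., this fact supplies the inclusion between the two transformer classes in the main theorem. We prove directly that the CFLs lie in each of them.

## 3 Parallel Recognition of CFLs

We first give deduction rules that settle membership in $T$ parallel rounds, and then run each round in one attention layer. Appendix B contains all proofs.

### 3.1 Items and Deduction Rules

An **item** is a triple $x=(i,A,j]$, where $A$ is a nonterminal and $0\le i,j<m$. Its **size** is $|x|=j-i$. It is **realizable** if $i<j\le N$ and $A$ derives $w_{(i,j]}$. We add one more item, $\top$, which has size $0$ and is realizable by convention.

A **slashed item** $x/y$ is any ordered pair of items. We call it **valid** if the implication "if $y$ is realizable, then so is $x$" is true. In particular, $x/\top$ is valid exactly when $x$ is realizable, so ordinary items need no separate treatment. The **goal** is $(0,S,N]/\top$. The rules are:

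$$
\begin{aligned}
&\text{(leaf)} && \frac{}{(j-1,A,j]/\top} && \text{for } 1\le j\le N \text{ and } A\to w_j,\\[6pt]
&\text{(branch)} && \frac{(k,C,j]/\top}{(i,A,j]/(i,B,k]}\qquad \frac{(i,B,k]/\top}{(i,A,j]/(k,C,j]} && \text{for } A\to BC,\\[6pt]
&\text{(chain)} && \frac{x/u\qquad u/y}{x/y}.
\end{aligned}
$$

The last two rules impose no order on their indices. No rule has more than six index variables, which accounts for the exponent in the theorem.

### 3.2 Parallel Parsing

In each round we apply all rules at once. Let $F_0=\emptyset$, and let $F_{t+1}$ consist of $F_t$ and the conclusions of all rule instances whose premises lie in $F_t$.

**Lemma 3.1** (Soundness). *If some $F_t$ contains the goal, then $G$ generates $w$.*

**Lemma 3.2** (Parallel runtime). *If $G$ generates $w$, then $F_T$ contains the goal.*

*Proof intuition.* Walk down a derivation from $x$ to $y$, always entering the larger child, and give the walk weight $|x|^2-|y|^2$. Deleting the step that crosses the midpoint of this weight leaves two walks of at most half the weight. To justify the deleted step we must also derive its smaller child. If the children have sizes $a\ge b$, that task has weight $b^2$, while the step itself has weight $(a+b)^2-a^2\ge 3b^2$. So all three subproblems have at most half the original weight.

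### 3.3 Implementing the Rules on AHATs

Our residual stream consists of the one-hot code of the input symbol and a constant number of further coordinates, called **cells**. Cells start at $0$, and they stay $0$ at BOS. Let $\beta$ be the indicator of BOS and $e=1-\beta$. Both are linear functions of the one-hot code.

We store numbers as ratios. A **register** is a pair $g=(\mu,\nu)$ of linear functions of the stream that equals $(0,0)$ at BOS, and is nonzero with $\nu\ge0$ elsewhere. At a position $p\ge1$ it **holds**
$$g(p)=\mu/\nu\in\mathbb Q\cup\{-\infty,+\infty\}.$$
For example, $(ze,e)$ holds the constant $z$, and $(e,0)$ holds $+\infty$.

The following gadget combines the BOS-anchored counting of Weiss et al. (2021) with the layer-norm hash of Merrill & Sabharwal (2024).

**Lemma 3.3** (Counting head). *Let $g_1,\dots,g_K,g'_1,\dots,g'_K$ be registers, with $K\ge1$. For $p\ge1$, let $c(p)$ be the number of positions $r\ge1$ visible from $p$ such that $g_s(p)=g'_s(r)$ for all $s$. One head, masked or unmasked, can add $c(p)/(c(p)+1)$ to a chosen cell at every $p\ge1$ while leaving BOS unchanged.*

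We use this head in two ways. If it writes to a fresh cell $a$, then the register $(a,e-a)$ holds $c(p)$, so counts can be nested. This is enough to index the padding.

**Lemma 3.4** (Digits). *A constant number of masked attention layers provide registers that hold, at each $p\ge1$, the numbers $p$, $p-1$, $n(p)=\min(p-1,N)$, and the last six base-$m$ digits of $p-1$.*

The head also tests whether a match exists, since it adds $0$ if there is none and at least $1/2$ otherwise. We let the digits of a position select instances of the rules. For each premise, the position asks whether some instance with that conclusion already has all its premises. Positive answers accumulate in cells. Since the sets $F_t$ only grow, nothing has to be erased.

**Theorem 3.5** (Jerad et al., 2026). $\mathrm{CFL}\subseteq\mathrm{MAHAT}^1_6\subseteq\mathrm{AHAT}^1_7$.

Our transformer uses $m^6$ padding symbols and loops one attention layer $T$ times. With $Tm^6$ padding symbols, the same weights work when every head is masked.

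## 4 Discussion

**Parallel parsing.** The rules of Section 3.1 are classical. They are Rytter's activate, square and pebble operations (Rytter, 1985; Gibbons & Rytter, 1988), with $\top$ making the third a special case of the second. Ullman & Van Gelder (1988) treat such pairs as implications in the setting of logic programs. Following the larger child and cutting at a threshold comes from depth reduction for arithmetic circuits (Valiant et al., 1983; Allender et al., 1998), where gates and pairs of gates have separate recurrences. What we add is the squared size, under which one recurrence suffices. We have not seen it used for this purpose.

**Deduction in transformers.** Zhang et al. (2023) simulate forward chaining on rules given in the input, using feedforward networks to conjoin premises and reset memory. Jerad et al. (2026) assign padding symbols to the decompositions of an item, as we do to rule instances. In our layer the attention score performs the conjunction and the residual sum performs the union over rounds. Two further ideas are borrowed. Lemma 3.4 detects multiples of $m$ and counts within blocks as in the division gadget of Merrill & Sabharwal (2025a). The masked variant repeats the padding once per round, as in Merrill & Sabharwal (2025b).

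## 5 Conclusion

Logarithmic-depth recognition of CFLs with $O(N^6)$ padding follows from one inequality about squared lengths and one counting head. The proof also shows that attention and normalization alone suffice for the task. It does not lower the exponent $6$, and it does not address the separate bounds of Jerad et al. for unambiguous grammars.

## A Transformer Models: Details

**Layers.** The model uses *multi-pre-norm*. An attention sublayer takes finitely many linear images of the residual stream and layer-normalizes each, that is, subtracts its mean and scales it to unit length. Queries, keys and values are linear functions of the results. A score is the inner product of a query and a key, and the outputs of all heads are added to the stream. We set every feedforward sublayer to leave the stream unchanged.

Layer normalization maps $(v,-v,v,-v)$ to $(v,-v,v,-v)/(2\|v\|)$. A head can therefore read $v/\|v\|$ for any nonzero linear image $v$ of the stream. In particular it can read the one-hot code, and hence $\beta$, $e$ and constants.

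**Precision.** The model has $O(\log N)$-bit precision. Like Jerad et al., we write the proofs with exact normalization and exact ties. The following check, best read after Appendix B, shows that rounding does no harm.

Suppose each linear map, normalization, inner product and average is rounded to the nearest multiple of $\delta=2^{-C\lceil\log_2 m\rceil}$, for a large constant $C$. Assume that all earlier heads selected the intended positions. Then the cells of Lemma 3.4 have error at most $\delta$, and the flags of Appendix B.3 normalize exactly. All our registers have norm at least $1/2$ away from BOS, so queries and keys have error $O(\delta)$.

Scale queries and keys by a small constant power of two, $\eta$. Before its final rounding, each score has error $O(\eta\delta+\delta^2)<\delta/2$. The scores that should be maximal therefore all round to exactly $\eta^2K$. Our registers hold $\pm\infty$ or ratios of integers of size $m^{O(1)}$, so all other scores are lower by at least $m^{-O(1)}$. This gap exceeds $2\delta$ for large $C$, so the next head also selects the intended positions.

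## B Proofs

### B.1 Parallel Parsing

**Proof of Lemma 3.1.** Every rule preserves validity. In (leaf), the item $(j-1,A,j]$ is realizable. For (branch), if $(i,B,k]$ and $(k,C,j]$ are realizable and $A\to BC$, then $i<k<j\le N$ and $(i,A,j]$ is realizable. The rule (chain) is transitivity of implication. So a goal in $F_t$ is valid, which means that $S$ derives $w$. ∎

**Proof of Lemma 3.2.** For each realizable item $u\ne\top$ we fix a smaller realizable item $h(u)$.

- If $|u|=1$, let $h(u)=\top$. Then (leaf) yields $u/h(u)$.
- If $|u|>1$, the first production of a derivation splits $u$ into two realizable items. Call them $h(u)$ and $\ell(u)$, with $|h(u)|\ge|\ell(u)|$. Then (branch) yields $u/h(u)$ from $\ell(u)/\top$.

Put $W(x,y)=|x|^2-|y|^2$. For $|u|>1$ we have $|u|=|h(u)|+|\ell(u)|$, so
$$W(u,h(u))=|\ell(u)|^2+2\,|h(u)|\,|\ell(u)|\ \ge\ 3\,W(\ell(u),\top).\tag{1}$$
For realizable $x\ne\top$, say that $y$ is *below* $x$ if it occurs in the sequence $h(x),h(h(x)),\dots,\top$. We prove by induction on $t$:
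$$\text{if } y \text{ is below } x \text{ and } W(x,y)<2^t,\text{ then } x/y\in F_{3t}.$$
For $t=0$ this is vacuous, because $W(x,y)\ge1$.

Now suppose $W(x,y)<2^{t+1}$. On the way from $x$ to $y$ there is a step from some $u$ to $v=h(u)$ with
$$|u|^2>\tfrac12\bigl(|x|^2+|y|^2\bigr)\ge|v|^2 .$$
Both $W(x,u)$ and $W(v,y)$ are at most $W(x,y)/2<2^t$. If $|u|>1$, then (1) gives $W(\ell(u),\top)\le W(x,y)/3<2^t$. By induction, $F_{3t}$ contains $x/u$ unless $x=u$, contains $v/y$ unless $v=y$, and contains $\ell(u)/\top$ unless $|u|=1$. Hence
$$u/v\in F_{3t+1},\qquad x/v\in F_{3t+2},\qquad x/y\in F_{3t+3}.$$

Finally, take $x=(0,S,N]$, $y=\top$ and $t=T/3$, for which $W(x,y)=N^2<2^t$. ∎

### B.2 Counting and Indexing the Padding

**Proof of Lemma 3.3.** For a register $g=(\mu,\nu)$, a head can read
$$\hat g=(\mu,\nu,\beta)/\|(\mu,\nu,\beta)\|.$$
At BOS this is $o=(0,0,1)$. Elsewhere it is a unit vector orthogonal to $o$, and two such vectors are equal exactly when the registers hold the same number. Use the query $(\hat g_1+o,\dots,\hat g_K+o)$, the key $(\hat g'_1,\dots,\hat g'_K)$, and the value $e$.

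Let $p\ge1$. At $r=0$, each of the $K$ blocks contributes $1$ to the score. At $r\ge1$, block $s$ contributes at most $1$, with equality exactly when $g_s(p)=g'_s(r)$. The head therefore averages $e$ over BOS and the $c(p)$ matching positions, which gives $c(p)/(c(p)+1)$.

At $p=0$, a masked head sees nothing, and an unmasked head scores $2K$ at BOS and $0$ elsewhere. Both output $0$. ∎

**Proof of Lemma 3.4.** Let $\lambda$ be the indicator of the symbols in $\Sigma$. A masked head with constant score averages $\beta$ and $\lambda$ over positions $0,\dots,p-1$, and so writes $1/p$ and $n(p)/p$ to two cells. The registers
$$\Bigl(e,\ \frac1p\Bigr),\qquad\Bigl(e-\frac1p,\ \frac1p\Bigr),\qquad\Bigl(e,\ \frac{n(p)}p+\frac2p\Bigr)$$
hold $p$, $p-1$ and $\rho(p)=p/(n(p)+2)$. Counting the earlier positions at which $(\lambda,e)$ holds $1$ gives a register for $n(p)$.

We have $\rho(p)=p/m$ for $p\ge m$ and $\rho(p)<1$ for $p<m$. Thus a position $r\ge1$ equals $\rho(p)$ exactly when $p=mr$, and then $r<p$.

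Start from the constant $f_0=1$. For $s=0,\dots,5$, compute the following with masked counting heads, where $r$ ranges over $1\le r<p$:
$$
\begin{aligned}
f_{s+1}(p)&=\#\{r: f_s(r)=1,\ r=\rho(p)\},\\
q_{s+1}(p)&=\#\{r: f_{s+1}(r)=1\},\\
d_s(p)&=\#\{r: f_s(r)=1,\ q_{s+1}(r)=q_{s+1}(p)\}.
\end{aligned}
$$
By induction, $f_s(p)$ is $1$ if $m^s$ divides $p$ and $0$ otherwise. So $q_{s+1}(p)=\lfloor(p-1)/m^{s+1}\rfloor$, and $d_s(p)$ counts the multiples $r$ of $m^s$ with $m^{s+1}q_{s+1}(p)<r\le p-1$. Their number is
$$\lfloor(p-1)/m^{s}\rfloor-m\lfloor(p-1)/m^{s+1}\rfloor,$$
which is digit $s$ of $p-1$. ∎

### B.3 CFL Recognition on Transformers

**Proof of Theorem 3.5.** Append $m^6$ padding symbols and run the layers of Lemma 3.4 once.

**Placing the rules.** Number the nonterminals $1,2,\dots$ and encode $\top$ as $(0,0,0]$, so that a slashed item is a tuple of six integers. A *schema* is a rule with everything fixed except its index variables. For (chain), this includes fixing which items are $\top$. The number of schemas depends only on $G$.

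Every position $p\ge1$ instantiates every schema. In (leaf) it takes $j=p$. In the other rules it takes the digits $d_0(p),d_1(p),\dots$ as the values of the index variables. Every instance of (branch) and (chain) then occurs in any $m^6$ consecutive positions after BOS. Every entry of every premise and conclusion is held by a register.

The *questions* of $p$ are the premises of its instances, together with $(0,S,n(p)]/\top$. Each question has its own cell. We maintain the following invariant, which is true for $t=0$.

> $(\ast)$ After $t$ iterations, a question's cell is at least $1/2$ if the question lies in $F_t$, and is $0$ otherwise.

**The looped layer.** Give each schema one *flag* per premise, namely the register $(4a-e,0)$, where $a$ is the cell of that premise. By $(\ast)$, the flag holds $+\infty$ if the premise lies in $F_t$ and $-\infty$ otherwise. Give the (leaf) schema for $A$ the flag $(4\lambda_A-e,0)$, where $\lambda_A$ is the indicator of the symbols $\sigma$ with $A\to\sigma$. A schema *fires* at a position if all its flags hold $+\infty$ there. Thus $F_{t+1}$ consists of $F_t$ and the conclusions of the instances that fire.

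The looped layer has one unmasked counting head for each pair of a question and a schema. At $p$, this head counts the positions $r$ at which the schema fires and its conclusion equals the question at $p$. That condition consists of at most eight equalities between registers, so Lemma 3.3 applies. The head writes to the question's cell. It adds at least $1/2$ if such an $r$ exists and $0$ otherwise, so $(\ast)$ is preserved.

**Acceptance.** Loop $T$ times. At EOS, the last question is the goal; let $a$ be its cell. By $(\ast)$ and Lemmas 3.1 and 3.2, $a\ge1/2$ if $w\in L\setminus\{\varepsilon\}$ and $a=0$ otherwise.

If $\varepsilon\notin L$, accept when $4a-e>0$. If $\varepsilon\in L$, accept when $8a-4b+e>0$, where $b=N/(N+1)$ is the cell written when counting $n(p)$. This accepts $\varepsilon$, for which $b=0$. For $N\ge1$ we have $1/2\le b<1$, so it accepts exactly when $a\ge1/2$.

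Hence $L\in\mathrm{MAHAT}^1_6$. The inclusion $\mathrm{MAHAT}^1_6\subseteq\mathrm{AHAT}^1_7$ is Fact 2.1. ∎

**Masked heads only.** We can also obtain $L\in\mathrm{AHAT}^1_7$ without Fact 2.1. Mask every head and append $Tm^6=O(N^6\log N)$ padding symbols. As before, after $t$ iterations each question's cell is $0$ or at least $1/2$, and is nonzero only if the question lies in $F_t$.

We show by induction that the converse holds at all positions $p>tm^6$. It is vacuous for $t=0$. A member of $F_{t+1}\setminus F_t$ is the conclusion of an instance with premises in $F_t$. If this is a (leaf) instance, it fires at a position at most $N$. Otherwise it occurs at a position in $(tm^6,(t+1)m^6]$, where it fires by the induction hypothesis. In both cases it is visible from every $p>(t+1)m^6$. Since cells never decrease, this completes the induction.

EOS lies beyond position $Tm^6$, so the same classifier recognizes $L$.
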